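# THE CAPACITY OF THE HOPFIELD MODEL WITH UNEVENLY SPACED LEVELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Symmetric networks of $N$ neurons with $Q$ output levels are studied as memories for random patterns. For every $\varepsilon>0$ and all large $Q$, levels and thresholds are constructed with which $(1-\varepsilon)N$ patterns are stored, with regions of attraction whose relative radius does not depend on $Q$. Each pattern is also recalled exactly after all but a fraction $\varepsilon$ of its entries have been replaced at random. Thus $(1-\varepsilon)N^2\log_2Q$ bits are retrievable, which is asymptotically the most possible.

For many equally spaced levels, it is shown that no symmetric learning rule achieves such regions of attraction at any linear load, if threshold errors of order $Q^{-4/3}$ must be tolerated.

## I. INTRODUCTION

Fleisher [2] showed that Hopfield's network [1] still converges when its neurons have $Q$ levels, provided the connections are symmetric. From a count of distinguishable networks he suggested that the extra levels raise the information capacity by a factor of order $\log Q$. The question for an associative memory is whether this much more information can be stored and then recalled from corrupted inputs.

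Earlier answers were discouraging. The learning rule of [2] is not symmetric, and is shown there to stabilize only order $N/\log N$ patterns. Statistical mechanics calculations for Hebbian rules give a number of patterns per neuron that falls like $Q^{-2}$ [3], [4]. Kohring's modified scheme [4] improves this to $1/\log_2Q$, which is still a bounded number of bits per pair of neurons. A bounded information capacity was also found for diluted networks [5]. Order $N$ multi-level patterns can be made stable states [6], and the local stability of graded patterns under nonsymmetric connections has recently been analyzed [7]. These works do not provide regions of attraction that survive as $Q$ grows.

We show that the whole factor $\log_2Q$ can be obtained within the model of [2], with symmetric connections, if the levels are suitably placed. The number of patterns and the tolerated fraction of random errors approach their largest possible values together.

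We use the known projection rule [8], [9]. Other borrowed ideas are low activity coding [10], Cantor set coding of neuron outputs [11], and restricted isometry [12]. The fact that few linear equations determine a signal from an alphabet of low dimension is also known [13]. The new ingredient is to stagger the scales of the Cantor sets among the neurons. This forces the error of every state near a pattern to have a form that the network can reduce.

Section II gives the model and an upper bound on its capacity. The neurons are constructed in Section III and the learning rule is analyzed in Section IV. Section V treats worst case errors and Section VI treats random errors. Section VII deals with identical neurons and equal spacing, and Section VIII contains concluding remarks. The probabilistic tools (T1)–(T5) are stated in the Appendix.

## II. THE QUANTIZED NETWORK

Neuron $i$ has levels $Y_{i1}<\dots<Y_{iQ}$ and thresholds $t_{i1}<\dots<t_{i,Q-1}$, with $t_{i0}=-\infty$ and $t_{iQ}=+\infty$. We call $l$ the *label* of $Y_{il}$. A state $y$ assigns a level to each neuron. One neuron is updated at a time, by

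$$y_i^+=Y_{il}\quad\text{if}\quad t_{i,l-1}<(Wy)_i+f_i\le t_{il}.\tag{1}$$

Here $W$ is symmetric with zero diagonal, and the fixed *offset* $f_i$ represents an error in setting the thresholds. A schedule of updates is *fair* if it visits every neuron infinitely often. The *random* schedule picks each neuron to be updated uniformly and independently.

Define $G_i$ on the levels by $G_i(Y_{i,l+1})-G_i(Y_{il})=t_{il}(Y_{i,l+1}-Y_{il})$, and put

$$E(y)=\sum_iG_i(y_i)-\tfrac12\,y\cdot Wy-f\cdot y.\tag{2}$$

Rule (1) selects the lowest level minimizing $E$ in coordinate $i$. Hence $E$ never increases, and every fair schedule ends in a stable state [2].

The neurons are fixed first. Then $K=\lfloor\alpha N\rfloor$ patterns $x^1,\dots,x^K$ are drawn with independent uniform labels. They form the columns of an $N\times K$ matrix $X$ and contain $KN\log_2Q$ bits. The expressions "with high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$ with $Q$ and all other parameters fixed. Unmarked norms are Euclidean or operator norms.

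**Definition 1**

A pattern $x$ is *$(\delta,\zeta)$-attracting* if the network ends at $x$ for every $f$ with $\|f\|_\infty\le\zeta$, every fair schedule, and every initial state whose labels have mean absolute difference at most $\delta Q$ from those of $x$.

This covers $\delta N$ arbitrary errors, as well as errors of up to $\delta Q$ labels in all neurons at once.

**Definition 2**

An *$m$-cue* of $x$ is obtained by keeping each label with probability $m$ and otherwise redrawing it uniformly, independently for all neurons.

The benchmark for our results follows from the counting argument of [2].

**Theorem 1**

Let $\alpha>Q/(Q-1)$. For any neurons, w.h.p. no offsets and no zero diagonal $W$, symmetric or not, make all $K$ patterns stable.

**Proof**

Fix rows $2,\dots,N$ of $X$. Each pattern cuts the space of $(W_{12},\dots,W_{1N},f_1)$ by $Q-1$ parallel hyperplanes. The maximal number of regions satisfies $R_N^K\le R_N^{K-1}+(Q-1)R_{N-1}^{K-1}$, so it is at most $\sum_{i\le N}\binom Ki(Q-1)^i$.

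Every realizable first row of $X$ comes from a region, since lowering $f_1$ slightly changes no output. The probability that the first row is realizable is therefore at most $\Pr\{\mathrm{Bin}(K,1-1/Q)\le N\}$, which tends to zero. ∎

## III. THE NEURONS

Fix

$$0<\alpha<1,\qquad 0<m\le\tfrac12,\qquad \gamma>\frac{\alpha}{m(1-\alpha)}.\tag{3}$$

Choose $\theta\in(0,m)$ and a rational $d\in(0,1)$ with $\frac{\alpha}{\theta(1-\alpha)}<\frac1d-1<\gamma$. Then

$$\rho:=\frac{1-d-\alpha}{(1-d)(1-\alpha)}=1-\frac{\alpha d}{(1-d)(1-\alpha)}>1-\theta.\tag{4}$$

In Sections III–VI, $c,c_0,c_1,C$ are positive constants depending only on these choices. The values of $c$ and $C$ may change from line to line. We take an integer $M$ large in terms of these constants, then an integer $J\ge M^2$ with $dJ$ an integer, and then $Q$ large. Put $w=M^{-4}$.

The neurons are divided as equally as possible into *types* $j=0,\dots,J-1$. Let $T$ be the least integer with $M^{dJT}\ge Q$. The digit positions

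$$k=4+j+hJ+r,\qquad 0\le h<T,\quad 1\le r\le dJ,$$

are *free* for type $j$, and all other positions are *blank*. Consider the numbers

$$\sum_{k\text{ free for }j}a_kM^{-k},\qquad a_k\in\{0,\dots,M-1\}.\tag{5}$$

Let $Z_j(n)$ consist of the $n$ smallest of them, translated to have mean zero. Its diameter is less than $w$.

Put $n=\lfloor Q/(2\sqrt M)\rfloor$ and $p=2n/Q$, so that $\frac12M^{-1/2}\le p\le M^{-1/2}$. The levels of type $j$ form three *clusters*

$$-b_j+Z_j(n),\qquad Z_j(Q-2n),\qquad b_j+Z_j(n).$$

A uniform level has mean zero. We choose $b_j\in[1-w,1]$ to make its variance exactly $p$. Every level is then within $2w$ of $-1$, $0$ or $1$. Distinct levels of a neuron differ by at least

$$\Delta=M^{-4-2J}Q^{-1/d}.$$

Inside a cluster the thresholds are the midpoints between adjacent levels. In each of the two wide gaps, the threshold lies a fraction $\theta$ of the way out from the central cluster. These two thresholds are within $3w$ of $\pm\theta$.

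We may therefore take $G_i(u)=u^2/2-B_i(u)$. Here $B_i=0$ on the central cluster, and $B_i=(\frac12-\theta)g^2$ on an outer cluster separated from it by a gap of width $g$. Thus $B_i$ is constant on clusters, and

$$|B_i(u)-B_i(u')|\le(\tfrac12-\theta)(u-u')^2.\tag{6}$$

**Lemma 1**

Let $x,y$ be states, and put $z=y-x$ and $\sigma=\|z\|/\sqrt N$. Suppose $0<\sigma\le M^{-2}$ and $N$ is large. Then the neurons split into sets $S,L,R$ such that:

(a) $|S|\le9N/M^2$, and for $i\notin S$ the levels $x_i,y_i$ lie in the same cluster.

(b) $L$ is contained in a union of at most $dJ$ types. For $i\in L$, adjacent levels between $x_i$ and $y_i$ are at most $\sigma/M$ apart.

(c) $|z_i|\le\sigma/M$ for $i\in R$.

**Proof**

Choose $k\ge2$ with $M^{-k-1}<\sigma\le M^{-k}$, and consider the four positions $k-1,\dots,k+2$. Between two consecutive positions, at most two types change from free to blank or conversely. So at most six types are mixed on these four positions.

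Let $S$ contain the neurons of the mixed types, and also all $i$ with $|z_i|>M^{-k+1}$. There are at most $N/M^2$ of the latter. Clusters are more than $1/2$ apart, so (a) holds.

Put a remaining neuron in $L$ if all four positions are free for it, and in $R$ if all four are blank. A given position is free for at most $dJ$ types. For the rest of the proof, undo the translation of the cluster and write its levels as in (5).

Let $i\in R$. Each level is a multiple of $M^{-k+2}$ plus a number in $[0,M^{-k-2})$. Since $|z_i|\le M^{-k+1}$, the multiples belonging to $x_i$ and $y_i$ agree. Hence $|z_i|<M^{-k-2}<\sigma/M$.

Let $i\in L$. The digits of $x_i$ and $y_i$ in positions up to $k-2$ represent equal or adjacent multiples of $M^{-k+2}$. The next four digits are unrestricted, so every multiple of $M^{-k-2}$ between $x_i$ and $y_i$ has the form (5). It is a level, because the cluster is an initial segment of the numbers (5). ∎

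## IV. THE PROJECTION LEARNING RULE

Let $P$ be the orthogonal projection onto the span of the patterns. We use

$$W_{ij}=\frac{P_{ij}}{1-\alpha}\quad(i\ne j),\qquad W_{ii}=0.\tag{7}$$

Write $A=I-W$ and $A_0=(I-P)/(1-\alpha)$. Let $P^\mu$ project onto the span of the patterns other than $x^\mu$. A set used as a subscript selects the corresponding coordinates or rows, and $W_{SS}$ is a principal submatrix.

**Lemma 2**

W.h.p. the following hold.

(a) $\|A-A_0\|=o(1)$, so $\|A\|,\|W\|\le C$. Uniformly in $\mu$, all entries of $Ax^\mu$ and of $P^\mu-\alpha I$ are $o(1)$.

(b) $\|W_{SS}\|\le CM^{1/4}(|S|/N)^{1/5}$ for every set $S$.

(c) Let $\Lambda$ be a union of at most $dJ$ types, and let $|S|\le9N/M^2$. Every real vector $z$ supported on $S\cup\Lambda$ satisfies

$$z\cdot Az\ge(1-\theta)\|z_S\|^2+2c_0\|z\|^2,$$

where $0<c_0\le1$ does not depend on $M$ or $Q$.

**Proof**

Round the entries of $X$ to $0,\pm1$. The resulting matrix has i.i.d. centered entries of variance $p$. The remainder has independent centered entries bounded by $2w$.

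Let $U$ be the complement of one of the finitely many sets $\Lambda$, including the empty one. Then $|U|/N\ge1-d-o(1)$, and $1-d>\alpha$ by (4). Since $w/\sqrt p$ is small, (T1) and (T2) give, w.h.p.,

$$c\sqrt{pN}\,\|a\|\le\|X_Ua\|\le\|Xa\|\le C\sqrt{pN}\,\|a\|\quad\text{for all }a.\tag{8}$$

We can now apply the theorem in the Appendix to $X/\sqrt p$, whose entries are bounded by $CM^{1/4}$. With $U$ the set of all rows, it gives

$$\|P_{SS}-\alpha I\|\le CM^{1/4}(|S|/N)^{1/5}.$$

The same bound holds for all the $P^\mu$, since deleting a column preserves (8). Moreover $A-A_0=\operatorname{diag}(P_{ii}-\alpha)/(1-\alpha)$ and $A_0x^\mu=0$. This proves (a) and (b).

For (c), let $D=\|z-Xa\|$ be the distance from $z$ to the span, so that $z\cdot A_0z=D^2/(1-\alpha)$. On the rows $U\cup S$ the vector $z$ is supported on $S$. Keeping only these rows and using the Appendix theorem again, we get

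$$D^2\ge\Big(1-\frac{\alpha}{1-d}-CM^{-3/20}\Big)\|z_S\|^2.$$

For large $M$ this gives $z\cdot A_0z\ge\rho'\|z_S\|^2$, where $\rho'=(\rho+1-\theta)/2>1-\theta$.

By (8) we also have

$$\|z\|\le D+\|Xa\|\le D+C\|X_Ua\|\le C(D+\|z_S\|)\le CD,$$

so $z\cdot A_0z\ge c\|z\|^2$. A convex combination of the two lower bounds, together with (a), proves (c). ∎

## V. CORRECTION OF WORST CASE ERRORS

**Theorem 2**

Assume (3). There are $\delta>0$ and $Q_0$, depending only on $\alpha,m,\gamma$, with the following property. For every $Q\ge Q_0$, in the network with the neurons of Section III and the connections (7), w.h.p. all $\lfloor\alpha N\rfloor$ patterns are $(\delta,Q^{-1-\gamma})$-attracting.

**Proof**

Assume the conclusions of Lemma 2. Fix a pattern $x$ and offsets with $\|f\|_\infty\le Q^{-1-\gamma}$, and put $r=Ax-f$. Since $1+\gamma>1/d$, we have $\|r\|_\infty\le\Delta/M$ when $Q$ and then $N$ are large.

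Let $y=x+z$ be a state with $0<\|z\|\le M^{-2}\sqrt N$, and take $\sigma,S,L,R$ from Lemma 1. Wherever $z_i\ne0$ we have $|r_i|\le|z_i|/M$. Also $\|z_R\|\le\|z\|/M$. Lemma 2(c), applied to $z$ with its coordinates in $R$ set to zero, therefore gives

$$z\cdot Az\ge(1-\theta)\|z_S\|^2+c_0\|z\|^2.\tag{9}$$

*Step 1: the energy.* By (2),

$$E(y)-E(x)=\tfrac12z\cdot Az+r\cdot z-\sum_{i\in S}[B_i(y_i)-B_i(x_i)].$$

Since $(1-\theta)/2\ge\frac12-\theta$, inequalities (6) and (9) yield

$$c\|z\|^2\le E(y)-E(x)\le C\|z\|^2.\tag{10}$$

*Step 2: the available descent.* Let $g_i\ge0$ be the decrease of $E$ if neuron $i$ is updated in state $y$, and put $h=Az+r$. An update minimizes $E$ in its coordinate. So for any level $y_i-u_i$,

$$g_i\ge u_ih_i-\tfrac12u_i^2-[B_i(y_i)-B_i(y_i-u_i)].$$

For $i\in S$ take $u_i=z_i$. By (6), $g_i\ge z_ih_i-(1-\theta)z_i^2$.

For $i\notin S$, Lemma 1 provides a level $y_i-u_i$ between $x_i$ and $y_i$ with $|u_i-c_0z_i|\le\sigma/M$. The $B_i$ term then vanishes. Note that $u_i=0$ where $z_i=0$, and that $h$ has norm at most $C\|z\|$ on the support of $z$. Hence

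$$\sum_{i\notin S}g_i\ge c_0\sum_{i\notin S}z_ih_i-\Big(\frac{c_0^2}2+\frac CM\Big)\|z\|^2.$$

Add $c_0$ times the bounds for $i\in S$ and use (9). This gives

$$\sum_ig_i\ge c_0\big[z\cdot h-(1-\theta)\|z_S\|^2\big]-\Big(\frac{c_0^2}2+\frac CM\Big)\|z\|^2\ge\frac{c_0^2}4\|z\|^2.\tag{11}$$

In particular $y$ is not stable.

*Step 3: trapping.* Suppose the initial error satisfies

$$\|z\|\le c_1M^{-2}\sqrt N\tag{12}$$

with $c_1$ small. While the trajectory stays in the ball of radius $M^{-2}\sqrt N$ about $x$, (10) and the monotonicity of $E$ keep it in the ball of half that radius. One update moves the state by at most $4$, so for large $N$ it cannot leave the larger ball. A fair schedule ends at a stable state in this ball, and by (11) that state is $x$.

*Step 4: labels.* Suppose the initial labels have mean absolute error at most $\delta Q$. At most $\sqrt\delta N$ of them are wrong by more than $\sqrt\delta Q$. Any other neuron in a wrong cluster has its true label within $\sqrt\delta Q$ of a cluster boundary. By Hoeffding's inequality, w.h.p. every pattern has at most $5\sqrt\delta N$ such labels. Thus

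$$\|z\|^2\le(96\sqrt\delta+w^2)N,$$

and $\delta=M^{-10}$ gives (12). ∎

## VI. RECALL FROM WEAK CUES

The same network also recovers its patterns from states that are almost entirely wrong.

**Theorem 3**

In the setting of Theorem 2, run the network once for each pattern, starting from an $m$-cue and using the random schedule. Any offsets with $\|f\|_\infty\le Q^{-1-\gamma}$ may be fixed before the run. W.h.p. all $K$ runs reach their patterns exactly within $CN\log N$ updates.

**Proof**

Fix $x=x^\mu$. We show that the event "the conclusions of Lemma 2 hold and this run fails" has probability $O(N^{-2})$. Put

$$\eta=M^{-5},\qquad\tau=\min(\theta,m-\theta)/6,\qquad t_1=\lceil6N\log M\rceil.$$

Let $y(t)$ be the state after $t$ updates. Let $\hat y(t)$ be the ideal state, which equals $x$ on the neurons updated so far and equals the cue elsewhere.

*Step 1: ideal inputs.* Condition on the schedule and on the other patterns, with $P^\mu$ as in Lemma 2(a). Fix $t\le t_1$ and write $\hat y=\hat y(t)$. The pairs $(x_i,\hat y_i)$ are independent. Both entries of a pair are centered with variance $p$, and their correlation is $1$ or $m$. Let $m_t\in[m,1]$ be the average correlation.

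With $\Pi=I-P^\mu$ we have

$$P\hat y=P^\mu\hat y+\frac{x\cdot\Pi\hat y}{x\cdot\Pi x}\,\Pi x.$$

The diagonal entries of $\Pi$ are $1-\alpha+o(1)$. By (T3), applied to $x$ and to $x\pm\hat y$, the fraction equals $m_t+o(1)$ except with probability $Ce^{-c\sqrt N}$. Put $W'=(P^\mu-\alpha I)/(1-\alpha)$ and $\xi=\hat y-m_tx$. Using Lemma 2(a) for the diagonal of $P$, we obtain

$$\|W\hat y-m_tx-W'\xi\|=o(\sqrt N).\tag{13}$$

The coordinates of $\xi$ are independent, centered, bounded by $4$, and of variance at most $4p$. The entries of $W'$ are $o(1)$, and $\|W'\|\le C$. Bernstein's inequality gives

$$\Pr\{|(W'\xi)_i|>u\}\le2\exp\Big(-\frac{u^2}{Cp+o(1)u}\Big).$$

Let $\phi(\xi)$ be the distance from $W'\xi$ to the cube $[-\tau/2,\tau/2]^N$. Integrating the last bound gives $\mathbb E\phi^2\le Ce^{-c/p}N$. The function $\phi$ is convex and $C$-Lipschitz. By (T4), $\phi\le\mathbb E\phi+N^{1/4}$ except with probability $Ce^{-c\sqrt N}$.

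Since $p\le M^{-1/2}$, the quantity $e^{-c/p}$ decays faster than any power of $M$. By (13) and a union bound over $t$, we may therefore assume that

$$\#\{i:|(W\hat y(t))_i-m_tx_i|>\tau\}\le\eta N/M\quad\text{for all }t\le t_1.\tag{14}$$

*Step 2: actual inputs.* Call an update of neuron $i$ a *fault* if its output is outside the cluster of $x_i$. Suppose at most $\eta N$ faults have occurred by time $t\le t_1$. Then $y(t)-\hat y(t)=e+e'$, where $\|e'\|_\infty\le w$, and $e$ has at most $\eta N$ nonzero entries, each bounded by $4$.

At most $Cw^2N\le\eta N/M$ coordinates of $We'$ exceed $\tau$ in absolute value. The bound $\eta N/M$ holds for $We$ as well. Otherwise, apply Lemma 2(b) to the support of $e$ together with $\lceil\eta N/M\rceil$ such coordinates. This gives

$$\tau^2\eta N/M\le CM^{1/2}\eta^{2/5}\cdot\eta N=CM^{-3/2}\eta N,$$

which is false for large $M$.

Let $\chi_i\in\{0,\pm1\}$ be the rounding of $x_i$. By these bounds and (14), all but $3\eta N/M$ neurons have input within $4\tau$ of $m_t\chi_i$, offset included. The thresholds in the wide gaps are within $\tau$ of $\pm\theta$. By the choice of $\tau$, updating any of these neurons is not a fault.

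*Step 3: counting faults.* Now regard the schedule as revealed one step at a time. Stop at time $t_1$, or earlier if more than $3\eta N/M$ neurons would commit a fault when updated. The number of faults up to this stopping time is stochastically dominated by $\mathrm{Bin}(t_1,3\eta/M)$, whose mean is below $\eta N/2$. So it is at most $\eta N$, except with exponentially small probability. In that case Step 2 shows that no early stop occurs.

The expected number of neurons not updated by time $t_1$ is at most $M^{-6}N$. By the bounded differences inequality, their number is at most $\eta N$ except with exponentially small probability. Hence

$$\|y(t_1)-x\|^2\le(32\eta+w^2)N,$$

which implies (12).

*Step 4: the remaining digits.* From time $t_1$ on, the trajectory is trapped as in Theorem 2. By (10) and (11), each random update multiplies the expectation of $E(y)-E(x)$ by at most $1-c/N$. This quantity starts below $CN$, and it is at least $c\Delta^2$ unless $y=x$. After $CN\log N$ further updates, Markov's inequality gives $\Pr\{y\ne x\}\le N^{-2}$ for large $N$. ∎

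**Corollary**

For every $\varepsilon\in(0,\frac12]$ there is $\delta>0$ such that, for all large $Q$, a symmetric network w.h.p. stores $(1-\varepsilon-o(1))N^2\log_2Q$ random bits. It corrects any $\delta N$ errors and recalls its patterns from $\varepsilon$-cues. No network holds more than $\big(\frac Q{Q-1}+o(1)\big)N^2\log_2Q$ bits of random patterns, even as mere stable states.

## VII. NETWORKS OF IDENTICAL NEURONS

The learning rule of [2] is stated for identical neurons with an even number of nonzero levels, symmetric about zero, and with midpoint thresholds. This narrower class already attains the full capacity.

**Theorem 4**

For every $\alpha\in(0,1)$ there are $\delta>0$, $\gamma$ and $Q_0$ with the following property. For every even $Q\ge Q_0$ there is a neuron of this class, with levels in $[-2,2]$, for which rule (7) w.h.p. makes all $\lfloor\alpha N\rfloor$ patterns $(\delta,Q^{-1-\gamma})$-attracting.

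**Proof**

We stagger the scales among the clusters of a single neuron. Take $\theta=\frac12$, $J=M^2$ and $d=1/J$. Split $Q/2$ into nearly equal integers $n_0,\dots,n_{J-1}$. The levels are the clusters $j+1+Z_j(n_j)$ and their mirror images. All thresholds are midpoints, so $B_i=0$.

The entries of $X$ are now i.i.d., centered, and bounded by an absolute multiple of their standard deviation. So (T1) and the Appendix theorem give Lemma 2(a),(b), with constants depending only on $\alpha$. By (b), $z\cdot Az\ge\frac34\|z\|^2$ whenever $z$ has at most $9N/M^2$ nonzero entries. This is (c) with $\Lambda$ empty and $c_0=\frac18$.

Given a pattern $x$, assign to neuron $i$ the type $j$ of the cluster containing $|x_i|$. W.h.p. no type has more than $2N/J$ members in any pattern. In the proof of Lemma 1 at most four types are now mixed, and none is free in all four positions. That lemma therefore holds with $L$ empty.

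Steps 1–3 of Theorem 2 now apply with $\gamma=J$, except that an update moves the state by at most $2J+2$. In Step 4 there are $2J-1$ boundaries and errors of size at most $2J+2$, which only requires a smaller $\delta$. Finally, divide the levels and thresholds by $J$. This leaves $W$ unchanged, and the theorem holds with $\gamma=J+1$. ∎

We next show what happens without uneven spacing, whatever learning rule is used.

**Theorem 5**

Let all neurons have the levels $(2l-1-Q)/Q$, $l=1,\dots,Q$, and midpoint thresholds. Fix $\delta>0$, let $Q$ be large in terms of $\delta$, and put $\zeta=20Q^{-4/3}$. For every $\alpha>0$, w.h.p. no symmetric zero diagonal $W$ makes all $\lfloor\alpha N\rfloor$ patterns $(\delta,\zeta)$-attracting.

**Proof**

Suppose $W$ does so, and put $A=I-W$. Then we may take $E(y)=\frac12y\cdot Ay-f\cdot y$. Let $k=\lfloor Q^{1/3}\rfloor\le\delta Q$ and $q=2k/Q\le0.1$. Let $D_\mu$ be the diagonal projection onto the neurons whose label in $x^\mu$ lies in $[k+1,Q-k]$.

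Below, $\circ$ is the entrywise product, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|_*$ is the sum of the singular values. All probabilistic estimates concern $X$ alone, so they are uniform in $W$.

Let $z=D_\mu z$ be an integer vector with $\|z\|_\infty\le k$. The states $x^\mu\pm2z/Q$ are attracted to $x^\mu$ under the respective offsets $\pm\zeta\operatorname{sgn}z$. Each therefore has energy at least that of $x^\mu$. Adding the two inequalities gives

$$z\cdot Az\ge\zeta Q\|z\|_1.\tag{15}$$

*Step 1: $\|W\|_*\le6N$.* We use a Gaussian rounding in the manner of Krivine [14]. Let $H$ be symmetric with zero diagonal and $\|H\|\le\frac12$. The operator norm is submultiplicative under $\circ$, so the entrywise sine of $\pi H/2$ has norm at most $\sinh(\pi/4)<1$.

Take a centered Gaussian vector $g$ with covariance $I+\sin(\pi H/2)$. By the arcsine law, $\operatorname{sgn}g$ has covariance $I+H$. Applying (15) to $D_\mu\operatorname{sgn}g$ and taking expectations gives $\langle D_\mu WD_\mu,H\rangle\le N$. Removing the diagonal of a matrix at most doubles its norm, so by duality $\|D_\mu WD_\mu\|_*\le4N$.

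Put $\Theta_\mu=I-D_\mu$, and let $\Theta$ be their average. W.h.p. $\|\Theta\|\le q+o(1)$. We have

$$W=\frac1K\sum_\mu D_\mu WD_\mu+\Theta W+W\Theta-\frac1K\sum_\mu\Theta_\mu W\Theta_\mu.$$

Each of the last three terms has $\|\cdot\|_*$ at most $\|\Theta\|\,\|W\|_*$. For the last term this follows by expanding $W$ in its eigenvectors. Hence $\|W\|_*\le6N$.

*Step 2: the other patterns are directions of low energy.* Put

$$\Gamma=XX^{\mathsf T}/K,\qquad\Phi_{ij}=\frac1K\sum_\mu(D_\mu)_{ii}(D_\mu)_{jj}.$$

Write $(D_\mu)_{ii}=1-q+e_{i\mu}$. Let $\bar e_i$ be the row averages of the matrix $e$, and let $F$ be $ee^{\mathsf T}/K$ with its diagonal removed. For $i\ne j$,

$$\Phi_{ij}=(1-q)^2+(1-q)(\bar e_i+\bar e_j)+F_{ij}.$$

W.h.p. $\max_i|\bar e_i|=o(1)$, and $\|\Gamma\|,\|F\|=O(1)$ by (T2). Moreover,

$$F\circ\Gamma=\frac1K\sum_\nu\operatorname{diag}(x^\nu)\,F\operatorname{diag}(x^\nu).$$

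Given the absolute values of the entries of $X$, the matrix $F$ is fixed and these summands are independent and centered. So $\|F\circ\Gamma\|=o(1)$ by (T5). With Step 1 we obtain

$$\langle W,\Phi\circ\Gamma\rangle=(1-q)^2\langle W,\Gamma\rangle+o(N).$$

Stability at $f=0$ implies $x_i^\nu(Wx^\nu)_i\ge(x_i^\nu)^2-1/Q$. Hence $\langle W,\Gamma\rangle\ge\operatorname{tr}\Gamma-N/Q$. Since $\operatorname{tr}\Gamma\le N$,

$$\frac1{K^2}\sum_{\mu,\nu}(D_\mu x^\nu)\cdot A(D_\mu x^\nu)=\langle A,\Phi\circ\Gamma\rangle\le\Big(\frac{5k}Q+o(1)\Big)N.\tag{16}$$

*Step 3: rounding.* Round the coordinates of $v=kD_\mu x^\nu$ independently to adjacent integers, preserving their means. The resulting vector $z$ satisfies (15). Since $A$ has unit diagonal,

$$v\cdot Av+N/4\ge\mathbb E[z\cdot Az]\ge\zeta Q\|v\|_1.$$

W.h.p. the average of $\|D_\mu x^\nu\|_1$ over $\mu,\nu$ is at least $0.4N$. Averaging and using (16) gives

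$$0.4\,\zeta Qk\le5k^3/Q+\tfrac14+o(1)\le5.25+o(1).$$

The left side equals $8kQ^{-1/3}$, which exceeds $6$ for large $Q$. This is a contradiction. ∎

## VIII. DISCUSSION

Multi-level neurons can deliver $\log_2Q$ retrievable bits per entry of $W$ without giving up symmetry or error correction. Three remarks follow.

(a) Take $m=\frac12$ and $\alpha<1/7$ in Theorem 2. Then $\gamma$ can be chosen below $1/3$, so offsets of size $20Q^{-4/3}$ are tolerated for large $Q$. Thus, with essentially the same output range and the same threshold accuracy, uneven spacing stores almost $N/7$ patterns, while equal spacing stores no positive multiple of $N$.

(b) The price of the construction is a resolution polynomial in $Q$, that is, $O(\log Q)$ bits per output. We do not claim that the exponent in (3) is the best possible. Theorem 5 leaves open the case of exact thresholds, $\zeta=0$.

(c) The results are asymptotic. The constants $\delta$ and $Q_0$ are far from practical, and $N$ is taken large after $Q$. Spurious stable states far from the patterns are not excluded. Theorem 3 uses a bounded number of neuron types, and we do not know whether one type suffices there.

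## APPENDIX

We use the following standard results. The first is from [15], and the others can be found in [16]. The constants $c,C$ in this list are absolute.

(T1) Let an $n\times K$ matrix have i.i.d. centered bounded entries of variance one, with $K/n\to a<1$. Its extreme singular values, divided by $\sqrt n$, converge in probability to $1\pm\sqrt a$.

(T2) An $N\times K$ matrix with independent centered entries bounded by $\beta$ has norm at most $C\beta(\sqrt N+\sqrt K)$ w.h.p.

(T3) (Hanson–Wright.) Let $\xi$ have independent centered coordinates of subgaussian norm at most $\beta$. For a fixed matrix $H$,

$$\Pr\{|\xi\cdot H\xi-\mathbb E\,\xi\cdot H\xi|>u\}\le2\exp\Big[-c\min\Big(\frac{u^2}{\beta^4\|H\|_F^2},\frac u{\beta^2\|H\|}\Big)\Big].$$

(T4) (Talagrand.) A convex $1$-Lipschitz function of independent variables bounded by $1$ exceeds its mean by $u$ with probability at most $Ce^{-cu^2}$.

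(T5) (Matrix Bernstein.) For $K\ge\log N$, the average of $K$ independent centered symmetric $N\times N$ matrices of norm at most $\beta$ has norm at most $C\beta\sqrt{(\log N)/K}$ w.h.p.

**Theorem**

Let $X$ be an $N\times K$ matrix with independent centered entries of variance one, bounded by $\beta$. Fix $b>0$ and a set $U$ of at least $K$ rows. Let $P^{(V)}$ denote the projection onto the column space of $X_V$. Outside an event of probability $O(N^{-10})$, the condition $X_U^{\mathsf T}X_U\succeq bNI$ implies

$$\Big\|P^{(U\cup S)}_{SS}-\frac K{|U|}I\Big\|\le C_b\,\beta\,(|S|/N)^{1/5}\quad\text{for every nonempty set of rows }S.\tag{A.1}$$

The constant $C_b$ depends only on $b$.

**Proof**

Fix $1\le k\le N$, and put

$$\ell=(k/N)\log(eN/k)\le1,\qquad\lambda=\beta\ell^{1/4}.$$

Then $\lambda\le C\beta(k/N)^{1/5}$. The left side of (A.1) is at most $1$, so for sets of size $k$ we may assume $\lambda\le1$. Define

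$$H_V=(X_V^{\mathsf T}X_V+\lambda NI)^{-1},\qquad s=\operatorname{tr}H_U.$$

Let $|S|\le k$, and let $u\in\mathbb R^S$ be a unit vector. The vector $X_S^{\mathsf T}u$ has independent centered coordinates of variance one and subgaussian norm at most $C\beta$. It is independent of $H_{U\setminus S}$, whose norm is at most $1/(\lambda N)$.

Put $\Psi=X_SH_{U\setminus S}X_S^{\mathsf T}$. Since $\lambda^2=\beta^2\sqrt\ell$, (T3) gives, for $C_1\ge1$,

$$\Pr\{|u\cdot\Psi u-\operatorname{tr}H_{U\setminus S}|>C_1\lambda\}\le2e^{-cC_1\ell N}.$$

There are at most $e^{\ell N}$ sets $S$. For each of them the unit sphere has a $\frac14$-net of size at most $9^k\le e^{3\ell N}$. Also $\ell N\ge\log N$. For large $C_1$, a union bound therefore gives

$$\|\Psi-(\operatorname{tr}H_{U\setminus S})I\|\le2C_1\lambda$$

for all these sets, except with probability $2N^{-11}$.

The matrix $H_{U\setminus S}-H_U$ is positive semidefinite, with rank at most $k$ and norm at most $1/(\lambda N)$. Its trace is thus at most $k/(\lambda N)\le\lambda$. Hence $\|\Psi-sI\|\le C\lambda$.

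By the Woodbury identity,

$$X_SH_{U\cup S}X_S^{\mathsf T}=\Psi(I+\Psi)^{-1}.$$

Under the condition on $X_U$, we also have $\|X_VH_VX_V^{\mathsf T}-P^{(V)}\|\le\lambda/b$ for every $V\supseteq U$. Therefore

$$\Big\|P^{(U\cup S)}_{SS}-\frac s{1+s}I\Big\|\le C_b\lambda\qquad(1\le|S|\le k).\tag{A.2}$$

Apply (A.2) to the singletons of $U$ and average. Since $\operatorname{tr}P^{(U)}=K$, the number $s/(1+s)$ is within $C_b\lambda$ of $K/|U|$. This proves (A.1) for $|S|=k$, and a union bound over $k$ gives the theorem. ∎

# LIST OF REFERENCES

[1] Hopfield J. J., "Neural networks and physical systems with emergent collective computational abilities", Proc. Nat. Acad. Sci. USA, Vol. 79 (1982), pp. 2554-2558.

[2] Fleisher M., "The Hopfield model with multi-level neurons", Neural Information Processing Systems (1987), pp. 278-289.

[3] Rieger H., "Storing an extensive number of grey-toned patterns in a neural network using multistate neurons", J. Phys. A, Vol. 23 (1990), p. L1273.

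[4] Kohring G. A., "On the problems of neural networks with multi-state neurons", J. Phys. I France, Vol. 2 (1992), pp. 1549-1552.

[5] Mertens S., "An extremely diluted asymmetric network with graded response neurons", J. Phys. A, Vol. 24 (1991), pp. 337-351.

[6] Mertens S., Köhler H. M. and Bös S., "Learning grey-toned patterns in neural networks", J. Phys. A, Vol. 24 (1991), pp. 4941-4952.

[7] Cohen U. and Lengyel M., "Dynamical stability for dense patterns in attractor neural networks", arXiv:2507.10383.

[8] Personnaz L., Guyon I. and Dreyfus G., "Information storage and retrieval in spin-glass like neural networks", J. Physique Lett., Vol. 46 (1985), pp. L359-L365.

[9] Kanter I. and Sompolinsky H., "Associative recall of memory without errors", Phys. Rev. A, Vol. 35 (1987), pp. 380-392.

[10] Tsodyks M. V. and Feigel'man M. V., "The enhanced storage capacity in neural networks with low activity level", Europhys. Lett., Vol. 6 (1988), pp. 101-105.

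[11] Siegelmann H. T. and Sontag E. D., "On the computational power of neural nets", J. Comput. System Sci., Vol. 50 (1995), pp. 132-150.

[12] Candès E. J. and Tao T., "Decoding by linear programming", IEEE Trans. on Info. Theory, Vol. 51 (2005), pp. 4203-4215.

[13] Wu Y. and Verdú S., "Rényi information dimension: fundamental limits of almost lossless analog compression", IEEE Trans. on Info. Theory, Vol. 56 (2010), pp. 3721-3748.

[14] Krivine J.-L., "Constantes de Grothendieck et fonctions de type positif sur les sphères", Adv. Math., Vol. 31 (1979), pp. 16-30.

[15] Bai Z. D. and Yin Y. Q., "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix", Ann. Probab., Vol. 21 (1993), pp. 1275-1294.

[16] Vershynin R., "High-Dimensional Probability", Cambridge University Press, 2018.
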